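# Doubly exponential convergence versus a rate barrier in periodically forced feedback systems with a smooth vector backlash

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a periodic input can bring together the trajectories of a linear plant with a backlash in its feedback. The Lyapunov exponent estimates of Vladimirov and Petersen never go below the largest real part $\mu<0$ of the eigenvalues of the backlash-free loop. We consider a stable, controllable and observable loop with a right-invertible input channel, and a strongly convex backlash set with a $C^3$ boundary in dimension at least two. For such systems, we prove an alternative governed by the plant-backlash coupling constant $\alpha$. Either every input has exponent at least $-\alpha$, or specially designed inputs of long period create a periodic regime which attracts all trajectories doubly exponentially fast. The second case occurs whenever $\alpha<|\mu|$. This threshold is sharp: for every $\alpha\geqslant|\mu|$, there is a loop whose optimal exponent is exactly $\mu$.

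## I. Introduction

A stable linear system forgets its initial state at a rate fixed by its eigenvalues, whatever input is applied. This changes if the feedback passes through a backlash, modelled as a convex set which drags a point on contact [2], [3]. The rate then depends on the input, and one can ask for the best rate that periodic forcing can produce.

The closest earlier work is that of Vladimirov and Petersen [1], who extended a 1997 result of Vladimirov on the Moreau process to feedback loops with a strongly convex backlash. Their upper bound for the Lyapunov exponent improves with the path length of the backlash output and with a coupling constant $\alpha$. It always stays above the exponent $\mu$ of the backlash-free loop. Stability of oscillations in systems with hysteresis was studied earlier in [4]. Finite-time convergence is known for certain polyhedral sweeping processes [5], [6], which have no plant in feedback. We know of no previous result on exponents below $\mu$ for the systems of [1], or on lower bounds for their exponents valid for all inputs.

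The present paper obtains both. Suppose the loop is stable, controllable and observable, its input channel is right-invertible, and the backlash set is strongly convex, $C^3$-smooth and at least two-dimensional. We show that the infimum $\chi_*$ of the exponents over periodic inputs satisfies
$$
\chi_*=-\infty\qquad\text{or}\qquad-\alpha\leqslant\chi_*\leqslant\mu .
$$
In the first case, a suitable $T$-periodic input brings every trajectory within $\exp(-2^{t/T})$ of a periodic regime for all large $t$. The backlash output in this regime can have any prescribed positive path length, however small. This happens whenever $\alpha<|\mu|$, and the threshold cannot be moved. Thus the constant $\alpha$, which helps convergence in [1], also sets the barrier to accelerating it. The inputs are tailored to the system, have long periods, and may be large and rapidly varying.

The construction uses brief contacts, which act on small deviations as orthogonal projections. It borrows von Neumann's device of turning a vector by many projections [7] and the averaging idea behind dither [8]. Its aim parallels deadbeat control by periodic hold functions [9], although here only the open-loop input is designed. The lower bound uses an indefinite storage function, as in dominance theory [10]. A related role of invariant cones in limiting the decay of matrix products appears in [11].

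Section II describes the systems, and Section III gives the lower bound. Section IV introduces the backlash motions from which the inputs are built. Section V combines them so as to cancel deviations to first order, and Section VI derives global convergence. Section VII establishes the alternative and its sharpness, and treats nonminimal loops. Section VIII concludes. The Appendix proves a linearisation lemma.

## II. Feedback systems and their convergence rates

As in [1], the plant and the backlash are governed by
$$
\dot x=Ax+Bw+Ez,\qquad y=Cx,\qquad q:=z-y\in\Theta,\qquad \dot z\in N_\Theta(q).\tag{1}
$$
The functions $x,y,z$ are absolutely continuous, with values in $\mathbb R^n,\mathbb R^p,\mathbb R^p$, and the $\mathbb R^m$-valued input $w$ is locally integrable. The set $\Theta\subset\mathbb R^p$ is convex and compact, and
$$
N_\Theta(q):=\{s:\ s^{\rm T}(u-q)\geqslant0\ \text{for all }u\in\Theta\}
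$$
is its inward normal cone. Relations involving derivatives hold almost everywhere. Since $\dot z^{\rm T}\dot q=0$, the inclusion for $\dot z$ is equivalent to the projection law in [1] and implies $|\dot z|\leqslant|\dot y|$. The initial value problem is well-posed [1].

With $F:=A+EC$, the plant equation reads $\dot x=Fx+Bw+Eq$. Let $\mu$ be the largest real part of the eigenvalues of $F$, and put
$$
\alpha:=\lambda_{\min}(\mathbf S(CE)),\qquad G(s):=C(sI_n-F)^{-1}E,
$$
where $\mathbf S(\cdot)$ is the symmetric part of a matrix. The following assumptions apply unless stated otherwise.

- **(A1)** $F$ is Hurwitz, that is, $\mu<0$.
- **(A2)** $(F,E)$ is controllable and $(C,F)$ is observable.
- **(A3)** $C(sI_n-F)^{-1}B$ has rank $p$ for some $s$.
- **(A4)** $p\geqslant2$, and $\Theta$ is strongly convex (an intersection of closed balls of radius $R$), with nonempty interior and a $C^3$ boundary.

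Balls and ellipsoids satisfy (A4). A translation of $\Theta$ only shifts the trajectories by constants, so we take $0\in\operatorname{int}\Theta$.

For two trajectories with the same input, let $X:=x_1-x_2$, $Q:=q_1-q_2$ and $\zeta:=(X,Q)$. The definition of $N_\Theta$ gives
$$
\dot X=FX+EQ,\qquad Q^{\rm T}\dot Z\leqslant0,\qquad Z:=Q+CX.\tag{2}
$$
Therefore
$$
\dot\zeta=M\zeta+(0,\dot Z),\qquad M:=\begin{bmatrix}F&E\\-CF&-CE\end{bmatrix},
$$
and, with $L:=\|M\|$,
$$
|\zeta(t)|\leqslant e^{L(t-s)}|\zeta(s)|,\qquad t\geqslant s.\tag{3}
$$
Since $|Q|\leqslant2R$ and $F$ is Hurwitz, there is a constant $c_0$, independent of the input and the trajectories, such that
$$
|\zeta(t)|\leqslant c_0\quad\text{for all sufficiently large }t.\tag{4}
$$

The Lyapunov exponent of an input and the optimal exponent are
$$
\chi(w):=\sup\,\limsup_{t\to+\infty}\frac1t\ln|\zeta(t)|,\qquad \chi_*:=\inf_w\chi(w).
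$$
The supremum is over pairs of trajectories, and the infimum is over bounded periodic inputs of all periods.

We use two results of [1, Section VI]. First, strong convexity yields
$$
Q^{\rm T}\dot Z\leqslant-\gamma|Q|^2,\qquad\gamma:=\frac{|\dot z_1|+|\dot z_2|}{2R}.\tag{5}
$$
Second, for each $\lambda\in(0,|\mu|)$, there are a constant $c$ and a continuous nonincreasing function $\psi$ on $\mathbb R_+$, both independent of the input, such that
$$
|\zeta(t)|\leqslant c|\zeta(0)|\exp\int_0^t\psi(\gamma(s))\,{\rm d}s,\qquad\psi(+\infty)=-\lambda.\tag{6}
$$

No estimate $|\zeta(t)|\leqslant c|\zeta(0)|e^{\theta t}$ with $\theta<\mu$ can hold uniformly over initial conditions. Indeed, $X(t)-e^{tF}X(0)$ stays bounded as $|X(0)|\to\infty$. Exponents below $\mu$ therefore require a local mechanism.

## III. A lower bound valid for all inputs

We call the plant *rigid* if there are $X_0\in\mathbb R^n$ and $c>0$ such that
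$$
|X(t)|\geqslant c\,e^{-\alpha t}\tag{7}
$$
for every $t\geqslant0$ and every absolutely continuous solution of (2) on $[0,t]$ with $\zeta(0)=(X_0,0)$.

This property involves only $F,E,C$. It implies $\chi(w)\geqslant-\alpha$ for every input and every convex backlash set. Since $Q\equiv0$ is allowed in (2), a plant with $\alpha<|\mu|$ is not rigid. The next theorem gives a frequency-domain test for rigidity.

**Theorem 1.** *Assume only (A1) and (A2). Let $r<\mu$ be such that the line $\operatorname{Re}s=r$ contains no eigenvalues of $F$ and*
$$
\operatorname{Re}\big(s\,u^*(I_p+G(s))u\big)\geqslant0,\qquad \operatorname{Re}s=r,\quad u\in\mathbb C^p.\tag{8}
$$
*Then $r\geqslant-\alpha$, the plant is rigid, and $\chi(w)\geqslant r$ for every input and every convex compact $\Theta$.*

*Proof.* We use the Kalman–Yakubovich–Popov lemma [12] in the following form. Let $(F_r,E)$ be controllable, and let $F_r$ have no imaginary eigenvalues. Suppose a real symmetric matrix $\Sigma$ satisfies $\xi^*\Sigma\xi\leqslant0$ for all $\xi=((i\omega I_n-F_r)^{-1}Eu,u)$ with $\omega\in\mathbb R$ and $u\in\mathbb C^p$. Then there is a real symmetric $\Pi$ such that
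$$
2X^{\rm T}\Pi(F_rX+EQ)+\zeta^{\rm T}\Sigma\zeta\leqslant0\quad\text{for all }\zeta=(X,Q).\tag{9}
$$
Take $F_r:=F-rI_n$ and $\zeta^{\rm T}\Sigma\zeta:=-2Q^{\rm T}(CFX+CEQ+rQ)$. The frequency condition is then (8). Setting $X=0$ in (9) gives $\alpha+r\geqslant0$.

We claim that $\Pi$ has a negative eigenvalue. Let $Ff=sf$ with $f\ne0$ and $\operatorname{Re}s=\mu$. The Hermitian extension of the form (9) equals $2(\mu-r)f^*\Pi f$ at $(f,0)$. If $\Pi\succcurlyeq0$, this value must vanish. Then $\Pi f=0$, and $(f,0)$ lies in the kernel of the negative semidefinite matrix of (9). Its second block row gives $0=E^{\rm T}\Pi f-CFf=-sCf$, contradicting observability.

Choose $X_0$ with $X_0^{\rm T}\Pi X_0<0$. By (2) and (9), the function $V:=X^{\rm T}\Pi X+|Q|^2$ satisfies $\dot V\leqslant2rV$. For $\zeta(0)=(X_0,0)$, it follows that
$$
\|\Pi\|\,|X(t)|^2\geqslant-V(t)\geqslant|V(0)|e^{2rt},
$$
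which proves the remaining assertions. ∎

Here $V$ is the Lyapunov function of [1], with the positivity of $\Pi$ given up. We next show that rigidity is the only obstruction to doubly exponential convergence.

## IV. Prescribed motions of the backlash

By (A3), the matrix $C(sI_n-F)^{-1}B$ has a real rational right inverse $W(s)$. Fix an integer $k\geqslant2$ such that $W(s)=O(|s|^{k-2})$ at infinity. Let $\mathcal T$ be the at most countable set of $T>0$ for which $2\pi ij/T$ is a pole of $W$ for some integer $j\neq0$.

A *motion* is a pair of $C^k$ functions $\bar q,\bar z$ with $\bar q\in\Theta$ and $\dot{\bar z}\in N_\Theta(\bar q)$.

**Lemma 1.** *If $T\notin\mathcal T$, every $T$-periodic motion is, after adding a constant to $\bar z$, part of a $T$-periodic trajectory of (1) with a continuous $T$-periodic input.*

*Proof.* The Fourier coefficients $\hat q_j,\hat z_j$ of the motion are $O(|j|^{-k})$. Put $s_j:=2\pi ij/T$, $\hat w_0:=0$ and
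$$
\hat w_j:=W(s_j)\big(\hat z_j-\hat q_j-G(s_j)\hat q_j\big),\qquad j\ne0.
$$
These coefficients are $O(j^{-2})$ and define a real continuous input $w$. Let $\bar x$ be the $T$-periodic solution of $\dot x=Fx+Bw+E\bar q$. All nonconstant Fourier modes of $C\bar x+\bar q-\bar z$ vanish, so this function is constant. ∎

A *deviation* from a motion is an absolutely continuous $\zeta=(X,Q)$ such that
$$
\dot X=FX+EQ,\qquad q:=\bar q+Q\in\Theta,\qquad \dot z\in N_\Theta(q),\quad z:=\bar z+Q+CX.
$$
Deviations satisfy (2) and (3). The difference between any trajectory and the periodic one in Lemma 1, under the same input, is a deviation. It therefore suffices to design motions, and we use two kinds.

A *rest* of duration $t\geqslant0$ has $\bar q=0$ and $\dot{\bar z}=0$. It multiplies all sufficiently small deviations by $e^{tM}$.

A *tap* has a unit direction $\nu\in\mathbb R^p$, a time scale $h>0$ and a length $l\geqslant0$. Let $b\in\partial\Theta$ be the point with inward normal $\nu$. Let $\phi$ be the polynomial with $\phi(0)=0$, $\phi(1)=1$ and $\phi'(s)$ proportional to $s^k(1-s)^k$. The tap consists of three stages:
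$$
\begin{array}{lll}
\bar q=\phi(t/h)\,b,&\dot{\bar z}=0,&0\leqslant t\leqslant h,\\
\bar q=b,&\dot{\bar z}=\frac lh\phi'(t/h-1)\,\nu,&h\leqslant t\leqslant2h,\\
\bar q=\phi(3-t/h)\,b,&\dot{\bar z}=0,&2h\leqslant t\leqslant3h.
\end{array}\tag{10}
$$
It moves $\bar z$ by $l\nu$ along a path of length $l$. Any concatenation of rests and taps is a motion. Put
$$
\beta:=\frac1{k+1},\qquad P_\nu:=\operatorname{diag}(I_n,\,I_p-\nu\nu^{\rm T}).
$$

**Lemma 2.** *For a tap with $l>0$, there are a matrix $U$ and a constant $c$ such that every deviation satisfies*
$$
|\zeta(3h)-\Phi\zeta(0)|\leqslant c|\zeta(0)|^{1+\beta},\qquad\Phi:=e^{hM}UP_\nu e^{hM}.\tag{11}
$$
*For fixed $\nu$, the matrix $\Phi$ tends to $P_\nu$ as $h,l\to0+$.*

The proof is given in the Appendix.

A *word* is a finite concatenation of rests and taps of positive length. Its *length* is the sum of the lengths of its taps. Its *matrix* is the ordered product of the corresponding matrices $e^{tM}$ and $\Phi$. By (3) and (11), a word acts on deviations as its matrix, with an error at most $c|\zeta(0)|^{1+\beta}$, where $c$ depends on the word.

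## V. Cancellation of deviations to first order

Let $\mathcal S$ be the set of limits of matrices of words whose lengths tend to zero. It is a closed semigroup containing all $e^{tM}$ with $t\geqslant0$ and all $P_\nu$.

For a unit vector $a\in\mathbb R^p$, put $J_a:=\operatorname{diag}(I_n,a)$. Thus $J_a(X,\rho)=(X,\rho a)$ and $J_a^{\rm T}J_a=I_{n+1}$. Let $\mathcal S_0$ be the closed semigroup of matrices $H$ of order $n+1$ such that $J_{a'}HJ_a^{\rm T}\in\mathcal S$ for all unit $a,a'$. For $|u|\leqslant1$, define
$$
\Lambda(u):=\begin{bmatrix}F&Eu\\-u^{\rm T}CF&-u^{\rm T}CEu-\alpha(1-|u|^2)\end{bmatrix}.
$$

**Lemma 3.** *The semigroup $\mathcal S_0$ contains $I_{n+1}$ and the forward transition matrices of $\dot\xi=\Lambda(u(t))\xi$ for every continuous $u$ with $|u|\leqslant1$.*

*Proof.* The product of the $P_\nu$ over an orthonormal basis of $a^\perp$ is $\operatorname{diag}(I_n,aa^{\rm T})$. Since $p\geqslant2$, any unit vectors $a,a'$ are joined by a great circle arc, of angle $\vartheta$, say. Divide it equally by points $a_0=a,\dots,a_N=a'$. Then
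$$
(a_Na_N^{\rm T})\cdots(a_0a_0^{\rm T})=\cos^N(\vartheta/N)\,a'a^{\rm T}\to a'a^{\rm T}.
$$
Hence $J_{a'}J_a^{\rm T}\in\mathcal S$, which means that $I_{n+1}\in\mathcal S_0$. It also follows that $\mathcal S_0$ contains
$$
D_a(t):=J_a^{\rm T}e^{tM}J_a=I_{n+1}+t\Lambda(a)+O(t^2),\qquad t\geqslant0.\tag{12}
$$

Let $f$ be an eigenvector of $\mathbf S(CE)$ for the eigenvalue $\alpha$. The last diagonal entry of $\Lambda(u)$ equals $-\alpha-u^{\rm T}(\mathbf S(CE)-\alpha I_p)u$, which is constant along lines parallel to $f$. So $\Lambda$ is affine on the chord of the unit ball through $u$ in this direction. If $a,a'$ are the endpoints of the chord, then $\Lambda(u)=\theta\Lambda(a)+(1-\theta)\Lambda(a')$ for some $\theta\in[0,1]$. By (12),
$$
e^{t\Lambda(u)}=\lim_{N\to\infty}\big(D_a(\theta t/N)\,D_{a'}((1-\theta)t/N)\big)^N\in\mathcal S_0 .
$$
Approximating $u(\cdot)$ by step functions completes the proof. ∎

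In particular, $\Lambda(0)=\operatorname{diag}(F,-\alpha)$. Rapid reversals hide the backlash deviation from the plant while it evolves as $e^{-\alpha t}$. If the plant deviation can decay faster than this, the hidden part eventually dominates it and can be used to cancel it.

**Lemma 4.** *Suppose the plant is not rigid. For any $X_1\in\mathbb R^n$ and $\rho_1,\epsilon>0$, some $H_0\in\mathcal S_0$ maps $(X_1,\rho_1)$ to a vector $(X_2,\rho_2)$ with $|X_2|<\epsilon\rho_2$.*

*Proof.* Since (7) fails, there is a solution of (2) on some $[0,t_1]$ with $\zeta(0)=(X_1,0)$ and $|X(t_1)|<\epsilon\rho_1e^{-\alpha t_1}$. Define $\sigma$ by
$$
\dot\sigma=-2\alpha\sigma-2Q^{\rm T}\dot Z,\qquad\sigma(0)=\rho_1^2.
$$
By (2), $\sigma(t)\geqslant\rho_1^2e^{-2\alpha t}$. Put $\rho:=\sqrt{\sigma+|Q|^2}$ and $u:=Q/\rho$. Then $u$ is continuous, $\sigma=\rho^2(1-|u|^2)$, and
$$
\dot X=FX+Eu\rho,\qquad\rho\dot\rho=-\alpha\sigma-Q^{\rm T}C(FX+EQ).
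$$
These equations say that $\xi=(X,\rho)$ solves $\dot\xi=\Lambda(u)\xi$. Since $\rho(t_1)\geqslant\rho_1e^{-\alpha t_1}$, Lemma 3 gives the result. ∎

We now pass from limits of words to an exact identity for a finite word.

**Theorem 2.** *Under (A1)–(A4), if the plant is not rigid, there are words of arbitrarily small length whose matrix is zero.*

*Proof.* It suffices to show that, for every $\zeta\ne0$ and $\eta>0$, the matrix of some word of length less than $\eta$ annihilates $\zeta$. Indeed, take $\zeta$ in the range of the matrix of a given word and append an annihilating word. This lowers the rank, so at most $n+p$ steps produce the zero matrix.

*Step 1: a family of corrections.* By controllability, there are times $s_1\geqslant\dots\geqslant s_n\geqslant0$ and unit vectors $a_j$ such that the vectors $e^{-\alpha(s_1-s_j)}e^{s_jF}Ea_j$ form the columns of a nonsingular matrix $\Gamma$. With $t_+:=\max(t,0)$, put
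$$
H_j(t):=D_{-a_j}((-t)_+)\,D_{a_j}(t_+),\qquad t\in\mathbb R.
$$
By (12), $H_j(t)=I_{n+1}+O(|t|)$, and its upper right block is $tEa_j+O(t^2)$. For $\tau\in\mathbb R^n$, let
$$
H(\tau):=e^{s_n\Lambda(0)}H_n(\tau_n)\,e^{(s_{n-1}-s_n)\Lambda(0)}\cdots e^{(s_1-s_2)\Lambda(0)}H_1(\tau_1).
$$
Write $\pi$ for the projection onto the first $n$ coordinates. Since $\Lambda(0)$ is block diagonal,
$$
f_0(\tau):=\pi H(\tau)(0,1)=\Gamma\tau+O(|\tau|^2).
$$
Fix $r>0$ such that $|\tau-\Gamma^{-1}f_0(\tau)|\leqslant r/2$ on the ball $|\tau|\leqslant r$. If a continuous map $f$ is uniformly close enough to $f_0$ on this ball, then $\tau\mapsto\tau-\Gamma^{-1}f(\tau)$ maps the ball into itself. By Brouwer's theorem, $f$ has a zero.

*Step 2: preparing the deviation.* The $Q$-component of $e^{tM}\zeta$ cannot vanish for all $t\geqslant0$. Otherwise $\zeta=(X_0,0)$ and $CFe^{tF}X_0\equiv0$, whence $X_0=0$ by (A1) and (A2). Thus $e^{t_0M}\zeta=J_a(X_1,\rho_1)$ for some $t_0\geqslant0$, unit $a$ and $\rho_1>0$.

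Take $H_0,\rho_2$ from Lemma 4 and put
$$
\Psi(\tau):=J_aH(\tau)H_0J_a^{\rm T}e^{t_0M}.
$$
For small $\epsilon$, the map $\tau\mapsto\rho_2^{-1}\pi\Psi(\tau)\zeta$ is as close to $f_0$ as desired on the ball. Fix such an $H_0$.

*Step 3: replacing limits by words.* The matrix $\Psi(\tau)$ is a product of the $2n$ rest matrices $e^{(\pm\tau_j)_+M}$ and finitely many factors independent of $\tau$. By Lemma 3, these factors belong to $\mathcal S$. Replace them by close matrices of words of total length less than $\eta/2$. The result $\widetilde\Psi(\tau)$ is continuous in $\tau$ and is the matrix of a word for each $\tau$.

For sufficiently accurate replacements and small $h>0$, Step 1 applies to
$$
f(\tau):=\rho_2^{-1}\pi e^{hM}\widetilde\Psi(\tau)\zeta.
$$
Hence $e^{hM}\widetilde\Psi(\tau)\zeta=(0,Q')$ for some $\tau$ and $Q'$. Append a tap with time scale $h$, length $\eta/2$ and a direction $\nu$ such that $Q'\in\mathbb R\nu$. By (11), its matrix annihilates $\widetilde\Psi(\tau)\zeta$. ∎

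## VI. Doubly exponential convergence to a periodic regime

Theorem 2 is useful only for small deviations. The next motion reduces large ones while keeping $\bar z$ constant.

A *dither* of duration $T_1$ consists of $N$ identical cycles. Each cycle has $2p$ taps of zero length in the directions $\pm e_1,\dots,\pm e_p$, where the $e_i$ are the standard basis vectors.

**Lemma 5.** *For every $\lambda\in(0,|\mu|)$, there is a constant $c_1$ with the following property. For each $T_1>0$ and all sufficiently large $N$, every deviation from the dither with $|\zeta|\leqslant c_0$ on $[0,T_1]$ satisfies $|\zeta(T_1)|\leqslant c_1e^{-\lambda T_1}$.*

*Proof.* We have $\dot Q=\dot z-C\dot X$ and $|C\dot X|\leqslant Lc_0$. By (5) and $|Q|\leqslant2R$,
$$
\frac{\rm d}{{\rm d}t}|Q|\leqslant Lc_0-\frac{|\dot z||Q|}{2R}\leqslant2Lc_0-\frac{|\dot Q||Q|}{2R}.\tag{13}
$$
Integration gives $\int_0^{T_1}|Q||\dot Q|\,{\rm d}t\leqslant4R(R+Lc_0T_1)$.

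In the middle stage of a tap, $q\in\Theta$ forces $\nu^{\rm T}Q\geqslant0$. Each coordinate of $Q$ therefore vanishes somewhere in each cycle. Consequently, throughout a cycle, $|Q|^2$ is at most twice the integral of $|Q||\dot Q|$ over that cycle. Hence
$$
\int_0^{T_1}|Q|^2{\rm d}t\leqslant\frac{8RT_1(R+Lc_0T_1)}N .
$$
It follows that $X(T_1)-e^{T_1F}X(0)\to0$ as $N\to\infty$, uniformly over the deviations. The same holds for $Q(T_1)$, because (13) gives $|Q(t)|\geqslant|Q(T_1)|-Lc_0(T_1-t)$. We can thus take $c_1:=1+c_0\sup_{t\geqslant0}e^{\lambda t}\|e^{tF}\|$. ∎

**Theorem 3.** *Suppose (A1)–(A4) hold and the plant is not rigid. For every $\ell>0$ and every sufficiently large $T\notin\mathcal T$, there is a continuous $T$-periodic input with the following properties. The system has a $T$-periodic trajectory with $\int_0^T|\dot{\bar z}|\,{\rm d}t=\ell$, and the deviation of any trajectory from it satisfies*
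$$
|\zeta(t)|\leqslant\exp(-2^{t/T})\quad\text{for all sufficiently large }t.\tag{14}
$$

*Proof.* Fix $\lambda\in(0,|\mu|)$ and an integer $N_0$ such that
$$
\kappa:=(1+\beta)^{N_0}>1+L/\lambda.\tag{15}
$$
Since $L\geqslant|\mu|$, we have $\kappa>2$.

By Theorem 2, there is a word with zero matrix and length less than $\ell/(2N_0)$. Repeat it $N_0$ times. Append a tap, of length less than $\ell/2$, which returns $\bar z$ to its starting point. Then append two opposite taps of equal length which bring the total length to $\ell$. Let $T_0$ be the duration of this motion. Lemma 2 and (3) give a constant $c_2$ such that all its deviations satisfy
$$
|\zeta(T_0)|\leqslant c_2|\zeta(0)|^\kappa.
$$

Follow it by the dither of Lemma 5 with $T_1:=T-T_0$. Extend the motion periodically and obtain the input from Lemma 1. For any trajectory, put $\delta_j:=|\zeta(jT)|$. By (3), (4) and Lemma 5, there is $j_0$ such that
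$$
\delta_{j_0}\leqslant c_1e^{-\lambda T_1},\qquad\delta_{j+1}\leqslant c_2e^{LT_1}\delta_j^\kappa\quad\text{for all }j.
$$
With $c_3:=(c_2e^{LT_1})^{1/(\kappa-1)}$, these inequalities become
$$
c_3\delta_{j_0}\leqslant c_1c_2^{1/(\kappa-1)}e^{(L/(\kappa-1)-\lambda)T_1},\qquad c_3\delta_{j+1}\leqslant(c_3\delta_j)^\kappa .
$$
By (15), the first bound is at most $e^{-1}$ once $T$ exceeds a threshold independent of the trajectory. Then $c_3\delta_j\leqslant\exp(-\kappa^{j-j_0})$ for $j\geqslant j_0$. Together with (3) and $\kappa>2$, this proves (14). ∎

Since $\ell$ is arbitrary, a short path of the backlash output does not by itself limit the asymptotic rate.

## VII. The optimal exponent and sharpness of the threshold

**Theorem 4.** *For systems satisfying (A1)–(A4), the following hold.*

1. *If the plant is not rigid, then $\chi_*=-\infty$, and this value is attained. This is the case whenever $\alpha<|\mu|$.*
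2. *If the plant is rigid, then $-\alpha\leqslant\chi_*\leqslant\mu$.*
3. *For every $\mu<0$ and $\alpha\geqslant|\mu|$, and every $\Theta$ satisfying (A4), there is a plant with these parameters for which $\chi_*=\mu$.*

*Proof.* The first assertion follows from Theorem 3 and the observation after (7). The lower bound in the second follows from (7).

For the upper bound, take $T>4$ outside $\mathcal T$. Form a periodic motion from two opposite taps of length $l$, with outer stages of unit duration and middle stages stretched to fill the period. Realise it by Lemma 1, and compare each trajectory with the periodic one. By (6),
$$
\chi_*\leqslant\frac1T\int_0^T\psi\Big(\frac{|\dot{\bar z}|}{2R}\Big){\rm d}t\ \longrightarrow\ \frac{4\psi(0)-(T-4)\lambda}{T}\qquad\text{as }l\to\infty.
$$
Letting $T\to\infty$ and then $\lambda\to|\mu|$ gives $\chi_*\leqslant\mu$.

For the third assertion, take
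$$
n=m=p,\qquad B=C=I_p,\qquad E=\alpha I_p,\qquad A=(\mu-\alpha)I_p.\tag{16}
$$
Then $F=\mu I_p$, and (A1)–(A3) hold. By (2), the function $V:=\frac\mu\alpha|X|^2+|Q|^2$ satisfies
$$
\dot V\leqslant2\mu V-2(\alpha+\mu)|Q|^2\leqslant2\mu V .
$$
If $Q(0)=0$, this yields $|X(t)|\geqslant e^{\mu t}|X(0)|$ for every input. Hence $\chi_*=\mu$. ∎

Within the family (16), with $\alpha>0$, the optimal exponent therefore jumps from $-\infty$ to $\mu$ at $\alpha=|\mu|$. Three further examples show the scope of the theorem.

*Mechanical loops.* Consider $\ddot y+D\dot y+Sy=w-Kz$ with a nonsingular gain $K$ and a stable backlash-free loop. Here (A1)–(A3) hold and $CE=0$. Theorem 3 applies to any backlash satisfying (A4), however weak the damping is.

*Scalar backlash.* The restriction $p\geqslant2$ is necessary. Take (16) with $p=1$ and any $\alpha>0$, and let $X(0)>0$ and $Q(0)=0$. Wherever $X>0$ and $Q<0$, (2) gives $\dot Q\geqslant-\mu X-\alpha Q>0$. Thus $Q$ stays nonnegative, $\dot X\geqslant\mu X$, and $\chi(w)\geqslant\mu$ for every input.

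*Strong coupling without rigidity.* The inequality $\alpha>|\mu|$ does not force rigidity. Take $p$ copies of a minimal realisation of $g(s)=(s+6)/(s^2+s+2)$, so that $G=gI_p$, and let $B=E$. Then $\alpha=1$ and $\mu=-1/2$. The choice $\dot Z=-4Q$ is allowed in (2). In each channel, it gives the characteristic polynomial
$$
(s^2+s+2)\big(s(1+g(s))+4\big)=(s+2)^3.
$$
All these solutions decay faster than $e^{-t}$, so $\chi_*=-\infty$.

Finally, below the threshold, the optimal exponent can be found without (A2).

**Theorem 5.** *Suppose (A1), (A3), (A4) hold and $\alpha<|\mu|$. Let $\mu_0$ be the largest real part of the eigenvalues of $F$ which are uncontrollable from $E$ or unobservable through $C$, with $\mu_0:=-\infty$ if there are none. Then $\chi_*=\mu_0$.*

*Proof.* If $f^*F=sf^*$ and $f^*E=0$, then $f^*X(t)=e^{st}f^*X(0)$. If $Ff=sf$ and $Cf=0$, then adding $\operatorname{Re}(e^{st}f)$ to $x$ gives another trajectory. Hence $\chi_*\geqslant\mu_0$.

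Lemmas 1, 2 and 5 do not use (A2). Let $\mathcal X$ be the reachable subspace of $(F,E)$, and let $\mathcal X_0$ be its unobservable part. By (11) and the formula for $U$ in the Appendix, matrices of words preserve the subspaces $\mathcal X_0\times\{0\}\subset\mathcal X\times\mathbb R^p$.

For a word of duration $T_0$, the two outer diagonal blocks are the maps induced by $e^{T_0F}$ on $\mathcal X_0$ and $\mathbb R^n/\mathcal X$. The middle block is the matrix of the same word for the minimal plant on $\mathcal X/\mathcal X_0$. That plant has the same $\alpha$ and is not rigid. The proof of Theorem 2, which does not involve $B$, makes the middle block zero. (If $\mathcal X=\mathcal X_0$, only the final tap of Step 3 is needed for each rank reduction.) The resulting word has a matrix of spectral radius at most $e^{\mu_0T_0}$.

Fix $r\in(\mu_0,0)$ and a norm in which this matrix has norm less than $e^{rT_0}$. By Lemma 2, there are $c,\delta>0$ such that $N$ repetitions of the word give
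$$
|\zeta(NT_0)|\leqslant ce^{rNT_0}|\zeta(0)|\qquad\text{for all }N\text{ and }|\zeta(0)|\leqslant\delta.
$$
Append a tap returning $\bar z$ to its starting point, and a dither with $c_1e^{-\lambda T_1}\leqslant\delta$. Their durations can be kept bounded in $N$ and adjusted so that the period is outside $\mathcal T$. By (4) and Lemma 5, every deviation eventually starts each period with norm at most $\delta$. Using (3) on the appended part, we obtain
$$
\chi_*\leqslant\frac{rNT_0+O(1)}{NT_0+O(1)}.
$$
Let $N\to\infty$ and then $r\to\mu_0$. ∎

## VIII. Conclusion

Under (A1)–(A4), periodic forcing can either produce doubly exponential global convergence or never achieve an exponent below $-\alpha$. Which case occurs depends only on $F,E,C$. The backlash-free exponent $\mu$, which limits the estimates of [1], can be surpassed without bound for all such systems with $\alpha<|\mu|$. For each $\alpha\geqslant|\mu|$, there is a system for which it cannot be surpassed at all.

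We have not determined the position of $\chi_*$ in $[-\alpha,\mu]$ for a general rigid plant. The shortest period and the smallest input which achieve (14) also remain open.

## Appendix. Linearisation along a tap

*Proof of Lemma 2.* Put $\delta:=|\zeta(0)|$. By (3), it suffices to treat small $\delta>0$, and $\zeta$ and $\dot X$ are $O(\delta)$ throughout the tap. The implied constants may depend on the tap, but not on the deviation.

*Step 1: the contact interval.* By convexity, the distance from $\phi b$ to $\partial\Theta$ is at least a constant multiple of $1-\phi$. Also, $1-\phi(1-s)$ is comparable to $s^{k+1}$ on $[0,1]$. Put $\epsilon:=c'\delta^\beta$ with a sufficiently large constant $c'$, and let
$$
I:=[h-\epsilon,\,2h+\epsilon].
$$
Outside $I$, the point $q$ is interior to $\Theta$ and $\dot\zeta=M\zeta$. On $I$, we have $q-b=O(\delta)$.

Let $K$ be the shape operator of $\partial\Theta$ at $b$, extended so that $K\nu=0$ and $\nu^{\rm T}K=0$. At a nearby boundary point $u$, the unit inward normal is $\nu-K(u-b)+O(|u-b|^2)$, and $\nu^{\rm T}(u-b)=O(|u-b|^2)$.

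Write $g:=|\dot z|$, $v:=|\dot{\bar z}|$ and $\sigma:=\nu^{\rm T}Q$. The inequality $|\dot z|\leqslant|\dot y|$ reads $g\leqslant|\dot{\bar z}-\dot{\bar q}+C\dot X|$. Hence $g=O(1)$ on $I$, and $g\leqslant v+O(\delta)$ on $[h,2h]$. Since $\dot Q=\dot z-v\nu-C\dot X$, on $I$ we have
$$
\dot z=g\nu-gK(q-b)+O(\delta^2),\qquad\dot\sigma=g-v+O(\delta).\tag{17}
$$

*Step 2: contact holds most of the time.* By (17), the integral of $g-v$ over any subinterval of $I$ is $O(\delta)$. On $[h,2h]$, we have $g-v\leqslant O(\delta)$, while $g-v=g\geqslant0$ on the rest of $I$. Therefore
$$
\int_I|g-v|\,{\rm d}t=O(\delta).\tag{18}
$$
Let $I_0:=\{t\in I:q(t)\in\operatorname{int}\Theta\}$. Since $g=0$ almost everywhere on $I_0$, (18) gives $\int_{I_0}v\,{\rm d}t=O(\delta)$.

Because $l>0$, the function $v$ is at least a constant multiple of $\delta^{k\beta}$ on $[h+\delta^\beta,2h-\delta^\beta]$. The measure of $I_0$ is thus $O(\delta^\beta+\delta^{1-k\beta})=O(\delta^\beta)$.

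*Step 3: the normal component.* We have $\sigma=\nu^{\rm T}(q-b)-\nu^{\rm T}(\bar q-b)$, and $\nu^{\rm T}(u-b)\geqslant0$ for all $u\in\Theta$. So $\sigma\geqslant0$ on $[h,2h]$, and $\sigma\leqslant O(\delta^2)$ on $I\setminus I_0$. Outside a subset of $I$ of measure $O(\delta^\beta)$, both bounds hold. Hence
$$
\int_I|\sigma|\,{\rm d}t=O(\delta^{1+\beta}).\tag{19}
$$

On $[2h,2h+\epsilon]$, (17) gives $\dot\sigma\geqslant-O(\delta)$, and $\sigma(2h)\geqslant0$. In the other direction, the last point of $I\setminus I_0$ lies within $O(\delta^\beta)$ of $2h+\epsilon$. At that point $\sigma\leqslant O(\delta^2)$, and afterwards $\dot\sigma\leqslant O(\delta)$. Together, these bounds yield
$$
\sigma(2h+\epsilon)=O(\delta^{1+\beta}).\tag{20}
$$

*Step 4: the remaining components.* Put $\xi:=P_\nu\zeta=\zeta-\sigma(0,\nu)$. Since $v(q-b)=vQ$, (17) implies that, on $I$,
$$
\dot\xi=\big(P_\nu M-v\operatorname{diag}(0,K)\big)\xi+O\big(|\sigma|+\delta|g-v|+\delta^2\big).
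$$
By (18) and (19), the remainder has integral $O(\delta^{1+\beta})$.

Let $U$ be the transition matrix of the linear part over $[h,2h]$. The transition matrices over the two end pieces of $I$ are $I_{n+p}+O(\epsilon)$. Variation of constants and (20) give
$$
\zeta(2h+\epsilon)=UP_\nu\zeta(h-\epsilon)+O(\delta^{1+\beta}).
$$
Combining this with the linear flow outside $I$ proves (11).

Finally, the norm of the generator of $U$ has integral at most $hL+l\|K\|$. Thus $U\to I_{n+p}$ and $\Phi\to P_\nu$ as $h,l\to0+$. ∎
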